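# Markov chain model averaging for multiple categories under outcome-dependent reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

When all candidate models are misspecified, the best model depends on the population. It changes when class proportions shift, when attention is restricted to a few categories, and when boosting reweights the observations. We show that one forecast can nevertheless serve a whole prescribed family of such populations. The candidate fits are turned into transition matrices on the categories, the matrices are averaged, and the forecast is built from stationary distributions.

Our results concern logarithmic loss and independent, identically distributed data, with no assumption on the distribution. Regret on a population is weighted by that population's share of the data. With $p$ given candidates and $J$ categories, the expected regret on every set of $k$ categories is at most of order $\{\log p+k\log(eJ/k)\}/n$. This is the minimax rate when $n\ge\log p+J\log J$. For $N$ given pairs of a population and a fit, a bound of order $\log(nJ)\log N/n$ holds for all pairs at once with high probability, and the extra logarithm cannot be removed in general. A version of the method that is not computationally efficient competes, at every vector of class proportions, with the best varying coefficient multinomial logit model for those proportions. Its rate is parametric up to logarithmic factors.

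**Keywords:** Boosting, Label shift, Minimax rate, Model averaging, Model misspecification, Stationary distribution.

## 1 Introduction

A classifier is seldom used only on the population that supplied its training data. Class proportions differ between sites, a user may need to separate just two easily confused categories, and boosting deliberately moves weight toward misclassified observations. In each case the population is reweighted by a factor that depends on the outcome. Under a correct model, Bayes' rule converts one fit into the right forecast for every such population. This is the basis of the logistic analysis of case-control data (Prentice and Pyke, 1979). Under a wrong model, each population has its own best approximation, and the corrected fit is generally not that approximation (Scott and Wild, 1986; Fithian and Hastie, 2014).

Model averaging is designed for the case in which all candidates are wrong. Asymptotically optimal weights are available for linear models (Hansen, 2007) and generalized linear models (Zhang et al., 2016; Ando and Li, 2017). For logarithmic loss, Yang (2000) matched the best of $p$ candidates at the rate $\log p/n$, and van der Hoeven et al. (2023) gave high-probability bounds. Qian et al. (2024) matched the best $d$-parameter binary logit model at the rate $d\log n/n$, with no restriction on covariates or coefficients. All these results concern one population. When the target changes, the usual remedy is to choose the weights again (Opschoor et al., 2017; Zhang et al., 2026).

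Our starting point is the procedure of Li et al. (2020). They fit one varying coefficient multinomial logit model for each choice of index variable, refit it under the AdaBoost weights of Zhu et al. (2009), and average the fitted probabilities. Some of their test samples are balanced across classes, and in their vehicle data the difficulty lies in a single pair of categories. Their procedure thus averages forecasts made for different populations and is judged on still others. Their theory covers the weights before boosting.

This raises a general question. Can forecasts made for differently reweighted populations be merged into one forecast that is as good as each of them on its own population? Section 4 shows that arithmetic and geometric averages cannot do this. We show that another kind of average can, and we determine the statistical cost.

The closest earlier result is sequential. Chernov and Vovk (2009) and Chernov et al. (2010) used a general fixed-point argument to match many experts, each judged by its own mixable proper loss. The sequential step behind our Theorem 2(a) is an explicit instance of their principle. Reweighting by covariates alone is treated by Freund et al. (1997), Mansour et al. (2008) and Tosh and Hsu (2022). Stationary distributions have been used to control internal regret (Stoltz and Lugosi, 2005; Blum and Mansour, 2007) and to couple pairwise classifiers (Wu et al., 2004). Takabatake and Akaho (2021) bounded the average conditional divergence of a Gibbs sampler with incompatible conditionals.

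Relative to this work, we make three contributions. Firstly, for arbitrary outcome-dependent reweightings, we reduce the merging problem to a linear system. This gives a nonrandomized estimator with oracle inequalities of leading constant one, in expectation and with high probability. Secondly, we prove two matching lower bounds. Using one forecast for all sets of $k$ categories costs $k\log(eJ/k)/n$, even with two candidates. Controlling all populations on a single event costs a further logarithm in general. Thirdly, we extend the assumption-free rate of Qian et al. (2024) from one population to all class proportions and any number of categories. In the high-probability version, errors in the assumed reweighting have only a second-order effect, provided the assumed weights are not too small.

Section 2 develops the method and its upper bounds. Section 3 gives the lower bounds, Section 4 works through three examples, and Section 5 discusses limitations. Proofs are in the Appendix.

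## 2 Methodology

### 2.1 Reweighted populations

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\sim P$, where $Y\in\{1,\dots,J\}$ and $n,J\ge2$. A *forecast* $q$ assigns to each $x$ a row vector of probabilities $q(\cdot\mid x)$. Estimators return forecasts with positive entries, while candidate fits may have zeros. Throughout, $c$ and $C$ are positive absolute constants and
$$L=\log\{J(n+1)\}.$$

A *selection function* is a function $\tau(x,y)\in[0,1]$. It defines a population $P_\tau$ with density $\tau/E\tau$ relative to $P$. Bayes' rule adapts a forecast to this population:
$$q^\tau(j\mid x)=\frac{\tau(x,j)\,q(j\mid x)}{\sum_{l}\tau(x,l)\,q(l\mid x)}.$$
Taking $\tau=\mathrm I(y\in S)$ restricts attention to a set $S$ of categories, and taking $\tau=t_y$ changes the class proportions. AdaBoost weights, divided by their maximum, are also selection functions.

An *entry* is a pair $g=(\tau,f)$, where $f$ is a forecast intended for $P_\tau$. The regret of $q$ against $g$ is
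$$\Delta(q;g)=E\left[\tau(X,Y)\log\frac{f(Y\mid X)}{q^\tau(Y\mid X)}\right],\tag{1}$$
where the integrand is zero when $\tau=0$. This is a difference of the conditional likelihood scores of Diks et al. (2011). The excess logarithmic loss of $q^\tau$ over $f$ under $P_\tau$ is $\Delta/E\tau$. A bound $\Delta\le A/n$ therefore gives an excess loss of at most $A$ divided by $nE\tau$, the expected number of selected observations.

### 2.2 Averaging transition matrices

To each entry and each $x$ we attach a Markov chain on the categories. From category $l$, the chain draws a new category from $f(\cdot\mid x)$ with probability $\tau(x,l)$, and otherwise stays at $l$. Its transition matrix is
$$T_g(x)_{lj}=\{1-\tau(x,l)\}\,\mathrm I(l=j)+\tau(x,l)f(j\mid x).$$

Take entries $g_1,g_2,\dots$, a weight vector $w$ in the simplex, and $\alpha\in(0,1)$. The *Markov average* $q_w$ is defined at each $x$ by
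$$q_w=(1-\alpha)\,q_w\sum_m w_mT_{g_m}+\frac{\alpha}{J}(1,\dots,1).\tag{2}$$
Thus $q_w$ is the stationary distribution of a positive transition matrix. It is unique, and its entries are at least $\alpha/J$.

One step of the chain multiplies the probability of category $y$ by
$$e_g(q;x,y)=\frac{(qT_g)_y}{q_y}=1-\tau_y+\frac{f_y\sum_l\tau_lq_l}{q_y},\tag{3}$$
where $x$ is suppressed on the right. If $\tau_y>0$, this equals $1-\tau_y+\tau_yf_y/q^\tau_y$. If $\tau_y=0$, it is at least one. Dividing (2) by $q_w(y\mid x)$ gives
$$\sum_m w_m\,e_{g_m}(q_w;x,y)\le\frac1{1-\alpha}\qquad\text{for all }x,y.\tag{4}$$

These two facts drive the method. By concavity, $\log e_g\ge\tau_y\log(f_y/q^\tau_y)$. Any advantage of $f$ on its own population therefore becomes an advantage of $qT_g$ on the original population, as in an EM step for truncated data. Inequality (4) says that, at the Markov average, the entries have almost no such advantage on average.

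**Theorem 1.** *For any distribution $P$, any finite list of entries and any $\alpha\in(0,1)$, there is a weight vector $w$ such that*
$$\Delta\{q_w;(\tau,f)\}\le\frac{\alpha}{1-\alpha}$$
*for every $\tau$ in the list and every convex combination $f$ of the fits listed with $\tau$.*

One weight vector thus competes with the best ordinary model average on every listed population, although the best ordinary weights differ between populations. The theorem also applies to the empirical distribution.

*Remark 1.* If every $\tau$ equals one, then $q_w=(1-\alpha)\sum_mw_mf_m+\alpha/J$, the usual average with slight smoothing. If the selection functions depend only on $x$, letting $\alpha\to0$ gives the rule $\sum_mw_m\tau_mf_m/\sum_mw_m\tau_m$ of Freund et al. (1997), wherever the denominator is positive. The chain is needed only when selection depends on the outcome.

### 2.3 Estimating the weights

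Let $g_1,g_2,\dots$ be a finite or countable list with prior weights $\pi_m>0$ and $\sum_m\pi_m\le1$. Write $b_g=(3+e_g)/4$.

---

**Algorithm 1** Markov chain model averaging.

1. Set $\alpha=1/(n+1)$ and $W_{1m}=\pi_m$.
2. For $i=1,\dots,n+1$:

   (a) Let $q_i$ be the Markov average (2) with weights proportional to $W_{im}$.

   (b) If $i\le n$, set $W_{i+1,m}=W_{im}\,b_{g_m}(q_i;X_i,Y_i)$.
3. Output $\hat q(j\mid x)\propto\prod_{i=1}^{n+1}q_i(j\mid x)^{1/(n+1)}$.

---

With $N$ entries, evaluating one $q_i$ at one point takes $O(NJ^2+J^3)$ operations. Training uses $n$ such evaluations, and each prediction uses $n+1$.

**Theorem 2.** *Suppose that the list and the prior weights do not depend on the sample. For every $P$, the output of Algorithm 1 has the following properties.*

*(a) For every $m$,*
$$E\,\Delta(\hat q;g_m)\le\frac{4\log(4/\pi_m)}{n+1}.$$

*(b) For $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $m$,*
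$$\Delta(\hat q;g_m)\le\frac{CL\log\{4/(\pi_m\delta)\}}{n+1}.$$

No lower bound on the true or fitted probabilities is required.

*Remark 2.* Run the boosting algorithm of Li et al. (2020) on one part of the data, with $p$ candidates and $M$ rounds. Pair each fit with the weights under which it was computed, and add their unboosted model average with $\tau=1$. Algorithm 1, applied to $n$ further observations with a uniform prior, has expected regret $O\{\log(pM+1)/n\}$ against all these entries. Boosting can then do no more than this amount of harm on the original population, and each boosted fit keeps its accuracy on its own population.

### 2.4 All class proportions and all refits

We now let the entries range over a family $\mathcal G$, possibly uncountable, so that each population can be compared with the best model *for that population*. Put $\epsilon=1/\{3J(n+1)^2\}$.

**Condition 1.** *There is a map $\chi(g,x)$ with two properties.*

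*(i) If $\chi(g,x)=\chi(g',x)$, then $|\tau(x,j)-\tau'(x,j)|\le\epsilon$ and $|f(j\mid x)-f'(j\mid x)|\le\epsilon$ for all $j$.*

*(ii) For any $x_1,\dots,x_{n+1}$, the pattern $(\chi(g,x_i))_{i\le n+1}$ takes at most $e^D$ values as $g$ ranges over $\mathcal G$.*

Condition 1 restricts the family and places no restriction on $P$. The usual measurability of suprema and selections is assumed. It is automatic for countable families. The logit families below can be replaced by countable dense subfamilies, because the quantities controlled in the proofs are bounded and continuous in the parameters.

We use two estimators. Each runs Algorithm 1 with a uniform prior on one representative of every pattern.

- To compute $\tilde q(\cdot\mid x)$, take the patterns on $X_1,\dots,X_n,x$, and choose representatives by a rule that ignores the order of these points.
- To compute $\check q$, take the patterns on the first $\lfloor n/2\rfloor$ covariates, and run the algorithm on the remaining observations.

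Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Theorem 3.** *Let Condition 1 hold and let $P$ be arbitrary.*

*(a) For every $g\in\mathcal G$, $\;E\,\Delta(\tilde q;g)\le4(D+2)/(n+1)$.*

*(b) For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{g\in\mathcal G}\Delta(\check q;g)\le\frac{CL\{D+\log(2/\delta)\}}{n}.$$

*(c) On the same event, the following holds for every $(\tau,f)\in\mathcal G$ with $E\tau>0$ and every distribution $P^*$, provided $\tau\ge1/(n+1)$ almost surely under both $P^*$ and $P_\tau$:*
$$E_{P^*}\log\frac{f(Y\mid X)}{\check q^{\,\tau}(Y\mid X)}\le CL\left\{\frac{D+\log(2/\delta)}{nE\tau}+H^2(P^*,P_\tau)\right\}.$$

**Corollary 1.** *Let $\mathcal F$ be a union of $Q$ multinomial logit models, each with at most $d$ unrestricted coefficients and arbitrary features and offsets. Let $\mathcal G$ consist of all $(\tau,f)$ with $f\in\mathcal F$ and $\tau(x,j)=t_j$, $t\in[0,1]^J$. Then Condition 1 holds with $D=\log Q+C(d+J)L$.*

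To interpret this, let $P$ have positive class proportions $\lambda_j$. Let $P^*$ have proportions $\lambda_j^*$ and the same distribution of $X$ within each class. Put $\kappa=\max_j\lambda^*_j/\lambda_j$ and $t_j=\lambda_j^*/(\kappa\lambda_j)$, so that $P_\tau=P^*$ and $E\tau=1/\kappa$. Theorem 3(a) becomes
$$E\,E_{P^*}\{-\log\tilde q^{\,\tau}(Y\mid X)\}\le\inf_{f\in\mathcal F}E_{P^*}\{-\log f(Y\mid X)\}+\frac{4\kappa(D+2)}{n+1}.\tag{5}$$
The estimator $\tilde q$ is computed without knowing $\lambda^*$. One fit, followed by Bayes' correction, therefore serves all class proportions even when the model is wrong.

Part (c) covers estimated proportions and approximate label shift. Since it is uniform in $\tau$, the working selection function may depend on the data. Under exact label shift, its error enters only through the squared Hellinger distance between the true and working class proportions.

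*Remark 3.* For the candidates of Li et al. (2020), with $K_n$ spline basis functions, $Q=p$ and $d=(J-1)pK_n$. The infimum in (5) includes the choice of index variable, which may change with $\lambda^*$. If each candidate uses one index and $s$ further covariates, then $Q\le p^{s+1}$ and $d=(J-1)(s+1)K_n$. The bounds then depend on $p$ only through $(s+1)\log p$, so $p$ may greatly exceed $n$.

## 3 Minimax optimality

Given candidates $f_1,\dots,f_p$ and a set $S$ of categories, let $f_s^S$ be $f_s$ conditioned on $S$. It is defined arbitrarily where $S$ has probability zero under $f_s$. Put $g_{S,s}=(\mathrm I(y\in S),f_s^S)$, and define
$$\mathcal R(n,p,J,k)=\sup_{f_1,\dots,f_p}\ \inf_{\hat q}\ \sup_P\ \max_{2\le|S|\le k,\ s\le p}E\,\Delta(\hat q;g_{S,s}).$$
The first supremum is also over covariate spaces, and the infimum is over all estimators.

**Theorem 4.** *If $p\ge2$, $2\le k\le J$ and $n\ge\log p+J\log J$, then*
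$$c\,\frac{\log p+k\log(eJ/k)}{n}\le\mathcal R(n,p,J,k)\le C\,\frac{\log p+k\log(eJ/k)}{n}.$$
*A single run of Algorithm 1 attains the upper bound for all $k$.*

If a different forecast could be used for each $S$, Theorem 2 would give the rate $\log p/n$. The term $k\log(eJ/k)/n$ is therefore the cost of requiring all the conditional forecasts to come from one probability vector. It is of order $\log J/n$ for pairs and $J/n$ for all subsets.

The next result shows that the factor $L$ separating the two parts of Theorem 2 is necessary in general.

**Theorem 5.** *Let $n$ exceed an absolute constant, let $J\ge2$, and let $n\le N\le n^{\sqrt n}$. There is a list of at most $N$ entries such that, for every estimator $\hat q$, some $P$ satisfies*
$$\Pr\left\{\max_m\Delta(\hat q;g_m)\ge c\,\frac{\log n\,\log N}{n}\right\}\ge\frac12.$$

For $J\le n$, $N$ in this range and fixed $\delta<1/2$, this matches Theorem 2(b). The extra logarithm comes from regions that the sample misses. Mourtada (2025) found a related effect of missing mass in the estimation of a single discrete distribution.

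## 4 Examples

**Example 1.** Averaging boosted fits can spoil a correct model. Take no covariates and class frequencies $\eta=(0.8,0.15,0.05)$. In Algorithm 1 of Li et al. (2020), the first fit is $\eta$, with coefficient $\log8$. The second is $(1/3,1/2,1/6)$, with coefficient $\log2$.

All later coefficients are nonnegative. After each update, the category just predicted has weight $1/3$, so no fit after the first gives any category more than $2/3$. For every $M\ge2$, the averaged probability of the first category is therefore at most
$$\tfrac34(0.8)+\tfrac14\cdot\tfrac23<0.77.$$
In contrast, each fit equals $\eta^\tau$ for its own $\tau$, so $\eta T_g=\eta$ for every entry. As $\alpha\to0$, the Markov average tends to $\eta$ for every weight vector.

**Example 2.** Better weights do not repair ordinary averaging. Let three categories be equally likely, and take $f_1=(1,1,4)/6$ and $f_2=(4,1,1)/6$. The first candidate is correct on $\{1,2\}$ and the second on $\{2,3\}$.

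Every weighted arithmetic or geometric average $q$ has $q_1/q_2\ge2$ or $q_3/q_2\ge2$. Its regret on one of the two pairs is thus at least $\frac13\log(9/8)$. The Markov average of $g_{\{1,2\},1}$ and $g_{\{2,3\},2}$ is exactly the true distribution, because both chains preserve it.

**Example 3.** Let $\eta(x)$ be the true probability vector. Suppose that each $\log(\eta_j/\eta_J)$ has the spline varying coefficient form, but with its own index variable. A candidate with a common index is then misspecified in general.

Apply Corollary 1 and Theorem 3(a) to the pair $\{j,J\}$, sending the logits of the other categories to $-\infty$. This gives
$$E\{(\eta_j+\eta_J)\,\mathrm{KL}_j\}\le4(D+2)/(n+1),$$
where $\mathrm{KL}_j$ is the Kullback–Leibler divergence from $\eta$ to $\tilde q$, both conditioned on the pair.

Let $A=\sum_j(\eta_j\tilde q_j)^{1/2}$. For any two probability vectors, $1-A^2$ lies between their squared total variation distance and their Kullback–Leibler divergence. Hence
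$$\tfrac12\eta_J\|\tilde q-\eta\|^2\le\eta_J(1-A^2)\le\sum_{j<J}\bigl(\sqrt{\eta_j\tilde q_J}-\sqrt{\eta_J\tilde q_j}\bigr)^2\le\sum_{j<J}(\eta_j+\eta_J)\,\mathrm{KL}_j.$$
The middle step holds because $\eta_J(1-A^2)$ is the squared distance from $\sqrt{\eta_J}\sqrt{\tilde q}$ to the line spanned by $\sqrt\eta$. The last step applies the same divergence bound to each pair. Therefore
$$E\{\eta_J\|\tilde q-\eta\|^2\}\le\frac{8(J-1)(D+2)}{n+1}.$$
If $\eta_J$ is bounded away from zero and $JD=o(n)$, the mean squared prediction error tends to zero even when every candidate is wrong.

## 5 Conclusion and discussion

Under misspecification, the best model varies with the population, but one forecast can match all of these models after Bayes' correction. It is obtained by averaging transition matrices in place of probabilities. We have determined the cost up to constants for subsets of categories, and for simultaneous control of finite lists in the range of Theorem 5.

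The results have three limitations. Firstly, the oracle inequalities concern logarithmic loss, and they do not compare hit rates with those of the candidates. Some restriction on the loss is unavoidable: with three categories, matching two forecasts under all bounded proper losses is not learnable (*The sample complexity of multi-class omniprediction*, 2026). Secondly, computation is polynomial in the length of the list. This covers boosted fits and subsets of fixed size, but the lists for all subsets and for Corollary 1 can be exponentially long. Thirdly, we have not studied numerical performance. An efficient method for all class proportions when $J$ is large remains to be found.

## Appendix

Fix an entry $g$, a positive forecast $q$ and a point $(x,y)$, and write $\tau=\tau(x,y)$. If $\tau>0$, put
$$r=\frac{f(y\mid x)}{q^\tau(y\mid x)},\qquad v=\log\frac{1+r}{2},\qquad\varphi(v)=v+\log\cosh(v/2).$$
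Products of $\tau$ with functions of $r$ are zero when $\tau=0$. Passing to the midpoint $(1+r)/2$ is a device of Birgé and Massart (1993), used sequentially by van der Hoeven et al. (2023).

Let $\Phi(q;g)=E\{\tau\varphi(v)\}$ and $\beta=1/(8L+24)$. Since $\log r\le2v$,
$$\Delta(q;g)\le2E(\tau v)\le2\Phi(q;g).\tag{6}$$
Integrating $\tanh u\ge u/(1+u)$ for $u\ge0$ gives
$$\log\cosh(v/2)\ge\frac{v^2}{8+4|v|}.\tag{7}$$

**Lemma 1.** *(i) Both $\tau v$ and $\tau\varphi(v)$ are convex functions of the vector $\log q(\cdot\mid x)$, and are unchanged when a constant is added to all its coordinates.*

*(ii) If all entries of $q$ are at least $e^{-L}$, then $b=b_g(q;x,y)$ satisfies*
$$3/4\le b\le e^L,\qquad\log b\ge\tau v/2,\qquad b^{-\beta}\le1-\tfrac\beta2\,\tau\varphi(v).$$

*Proof.* (i) Assume $\tau>0$ and $f_y>0$, since otherwise both functions are constant. With $\theta=\log q$,
$$\log r=\log(f_y/\tau_y)-\theta_y+\log\sum_l\tau_le^{\theta_l},$$
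which is convex and shift invariant. Moreover, $v$ is increasing and convex in $\log r$, and $\varphi$ is increasing and convex.

(ii) The range of $b$ follows from $0\le e_g\le1/q_y$. If $\tau=0$, then $b\ge1$ and the other claims hold. Otherwise put
$$\xi=\log\frac{3+r}{4}=\log\frac{1+e^v}{2}=\frac v2+\log\cosh\frac v2.$$
Since $b=1-\tau+\tau e^\xi$, concavity gives $\log b\ge\tau\xi\ge\tau v/2$.

Next, $q^\tau_y\ge\tau e^{-L}$, so $-\log2\le v\le L+\log(1/\tau)$ and $\tau|v|\le L+1$. Using $|\xi|\le|v|$ and (7),
$$\tau^2\xi^2\le\tau\min\{v^2,(L+1)|v|\}\le(4L+12)\,\tau\log\cosh(v/2).$$
Finally, $e^u\le1+u+u^2$ for $u\le1$, so
$$b^{-\beta}\le e^{-\beta\tau\xi}\le1-\beta\tau\xi+\tfrac\beta2\,\tau\log\cosh(v/2)=1-\tfrac\beta2\,\tau\varphi(v).\qquad\square$$

Introduce an independent extra observation $Z_{n+1}$, and put $b_{im}=b_{g_m}(q_i;Z_i)$ for $i\le n+1$. Let $E_i$ denote expectation given $Z_1,\dots,Z_{i-1}$.

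**Lemma 2.** *For every data sequence and every $m$,*
$$\sum_{i=1}^{n+1}\log b_{im}\le\log(4/\pi_m).\tag{8}$$
*If the list and the prior do not depend on the sample, then with probability at least $1-\delta$, for all $m$,*
$$-\sum_{i=1}^{n+1}\log E_i\,b_{im}^{-\beta}\le\beta\log(4/\pi_m)+\log\{1/(\pi_m\delta)\}.\tag{9}$$
*Inequality (9) is valid for any fixed $\beta>0$.*

*Proof.* By (4), each update multiplies $\sum_mW_{im}$ by at most $1/(1-\alpha)$. Thus
$$\pi_m\prod_ib_{im}\le(1-\alpha)^{-(n+1)}\le4,$$
which is (8). The product $\prod_i\{b_{im}^{-\beta}/E_ib_{im}^{-\beta}\}$ has mean one. By Markov's inequality, it exceeds $1/(\pi_m\delta)$ with probability at most $\pi_m\delta$. A union bound and (8) give (9). $\square$

**Proof of Theorem 1.** The matrix $I-(1-\alpha)\sum_mw_mT_{g_m}$ is invertible, so $q_w$ is continuous in $w$ by (2). Since $0\le e_g\le J/\alpha$, the functions $z_m(w)=E\,e_{g_m}(q_w;X,Y)$ are continuous. By (4), $\bar z=\sum_mw_mz_m\le1/(1-\alpha)$.

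By Brouwer's theorem, the map
$$w_m\mapsto\frac{w_m+(z_m-\bar z)_+}{1+\sum_l(z_l-\bar z)_+}$$
has a fixed point in the simplex. At that point some $m$ has $w_m>0$ and $z_m\le\bar z$, which forces the denominator to equal one. Hence $z_m\le1/(1-\alpha)$ for all $m$. By (3),
$$E\{\tau_m(f_m/q_w^{\tau_m}-1)\}\le z_m-1\le\alpha/(1-\alpha).$$
The left side is affine in $f_m$, so the bound extends to convex combinations of fits with the same $\tau$. Now apply $\log r\le r-1$. $\square$

**Proof of Theorem 2.** Every $q_i$ has entries at least $e^{-L}$. By Lemma 1(i), the value of $\tau v$ at $\hat q$ is at most the average of its values at $q_1,\dots,q_{n+1}$. The same holds for $\tau\varphi(v)$.

Since $q_i$ is independent of $Z_i$, (6), Lemma 1(ii) and (8) give
$$E\,\Delta(\hat q;g_m)\le\frac4{n+1}\,E\sum_i\log b_{im}\le\frac{4\log(4/\pi_m)}{n+1}.$$

Lemma 1(ii) also gives $-\log E_ib_{im}^{-\beta}\ge\frac\beta2\Phi(q_i;g_m)$. On the event (9), therefore,
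$$\Phi(\hat q;g_m)\le\frac{2}{n+1}\left[\log\frac4{\pi_m}+(8L+24)\log\frac1{\pi_m\delta}\right].$$
Part (b) follows from (6). $\square$

**Proof of Theorem 3.** Suppose that $\chi(g,x)=\chi(g',x)$ and that $q$ has entries at least $e^{-L}$. By (3), $|e_g-e_{g'}|\le\epsilon+2\epsilon e^L\le1/(n+1)$ at $x$. Hence
$$|\log b_g-\log b_{g'}|\le\frac1{3(n+1)}.\tag{10}$$

(a) We use exchangeability, as do Qian et al. (2024). Take $x=X_{n+1}$. The forecast $q_i$ is determined by $Z_1,\dots,Z_{i-1}$ and the unordered collection of all $n+1$ covariates. It is unchanged when $Z_i$ and $Z_{n+1}$ are exchanged. Thus $\tau v$, computed from $q_i$, has the same mean at $Z_{n+1}$ as at $Z_i$. As in the preceding proof,
$$E\,\Delta(\tilde q;g)\le\frac4{n+1}\,E\sum_i\log b_g(q_i;Z_i).$$
Apply (8) to the representative of $g$, and then use (10). The sum is at most $D+\log4+1/3\le D+2$.

(b) We use the following result (Devroye et al., 1996, Theorem 12.7). Suppose that a class of sets has at most $\Gamma$ traces on any $2n_1$ points. Then the probability that $n_1$ independent observations miss some member of probability greater than $\rho$ is at most $2\Gamma\,2^{-n_1\rho/2}$.

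Apply it with $n_1=\lfloor n/2\rfloor$ to the sets $\{x:\chi(g,x)\ne\chi(g',x)\}$, for which $\Gamma\le e^{2D}$. With probability at least $1-\delta/2$, every $g$ agrees with its representative $g'$ outside a set of probability at most
$$\rho=3\{2D+\log(4/\delta)\}/n_1.$$

Condition on the first $n_1$ observations and on this event. The forecasts produced from the remaining $n_2=n-n_1$ observations still have entries at least $e^{-L}$. On the exceptional set, $|\log b_g-\log b_{g'}|\le L+1$, and elsewhere (10) applies. The function $u\mapsto e^{-\beta u}$ is $2\beta$-Lipschitz for $u\ge\log(3/4)$. Therefore
$$E_i\,b_{g'}^{-\beta}\le1-\frac\beta2\,\Phi(q_i;g)+2\beta\left\{\frac1{n+1}+(L+1)\rho\right\}.$$
Apply (9) to the representatives, with sample size $n_2$ and failure probability $\delta/2$. By Lemma 1(i), simultaneously for all $g$,
$$\Phi(\check q;g)\le\frac{(16L+50)\{D+\log(8/\delta)\}}{n_2+1}+\frac4{n+1}+4(L+1)\rho\le\frac{CL\{D+\log(2/\delta)\}}n.\tag{11}$$
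Together with (6), this proves (b).

(c) The normalizing constant of a geometric mean of probability vectors is at most one, so $\check q$ has entries at least $e^{-L}$. Consequently $|v|\le2L$ almost surely under both laws. Write $H=H(P^*,P_\tau)$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}
E_{P^*}v-E_{P_\tau}v&=\int v\,(\sqrt{dP^*}-\sqrt{dP_\tau})^2+2\int v\sqrt{dP_\tau}\,(\sqrt{dP^*}-\sqrt{dP_\tau})\\
&\le2LH^2+\frac{E_{P_\tau}v^2}{8+8L}+(8+8L)H^2.
\end{aligned}$$
By (7), $E_{P^*}v\le\Phi(\check q;g)/E\tau+(10L+8)H^2$. The claim follows from $\log r\le2v$ and (11). $\square$

**Proof of Corollary 1.** Let $\mu_j(x)$ be the logits of $f$. Let $\chi(g,x)$ record the model, the integers $\lfloor t_j/\epsilon\rfloor$, and the truth values of
$$\exp\{\mu_l(x)-\mu_j(x)\}>a\epsilon/J,\qquad j,l\le J,\quad a=1,\dots,\lceil J/\epsilon^2\rceil.$$

Suppose that two entries have the same record at $x$, and recall that $f_j=1/\sum_le^{\mu_l-\mu_j}$. If some term of this sum exceeds the largest threshold, then both values of $f_j$ are at most $\epsilon$. Otherwise the two sums are at least one and differ by at most $\epsilon$. This proves (i).

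On $n+1$ points, the records involve $h=(n+1)J^2\lceil J/\epsilon^2\rceil$ inequalities that are affine in the $d$ coefficients. By Sauer's lemma, these have at most $(h+1)^{d+1}$ patterns. Thus the logarithm of the total number of patterns is at most
$$\log Q+J\log(1+1/\epsilon)+(d+1)\log(h+1)\le\log Q+C(d+J)L.\qquad\square$$

The lower bound in Theorem 4 uses the following fact.

**Lemma 3.** *Let $\omega$ be uniform on a finite set $\Omega$. Suppose that, given $\omega$, the data have likelihood ratio $\Lambda_\omega$ relative to a law $P_0$, with $E_0\Lambda_\omega^2\le A$. Any data-dependent set $\mathcal T\subset\Omega$ with at most $t$ elements satisfies*
$$\Pr(\omega\in\mathcal T)\le(At/|\Omega|)^{1/2}.$$

*Proof.* Apply the Cauchy–Schwarz inequality to $|\Omega|^{-1}\sum_\omega E_0\{\Lambda_\omega\,\mathrm I(\omega\in\mathcal T)\}$. $\square$

**Proof of Theorem 4.** For the upper bound, give $g_{S,s}$ the prior weight $2^{-|S|}/\{p\binom J{|S|}\}$. For $|S|\le k$, Theorem 2(a) gives the bound
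$$4\{\log(4p)+k\log(2eJ/k)\}/(n+1).$$
For the lower bound, it suffices to obtain each of the two terms separately.

*Step 1: the term $\log p$.* Let $X$ be uniform on $\{-1,1\}^p$ and put $h^2=\log p/(2n)$. Define
$$f_s(1\mid x)=(1+hx_s)/2,\qquad f_s(2\mid x)=(1-hx_s)/2.$$
Take $S=\{1,2\}$, and let the truth be $f_s$ with $s$ uniform. Relative to $h=0$, the likelihood ratio has second moment $(1+h^2)^n\le p^{1/2}$.

The functions $f_s(1\mid\cdot)$ have pairwise squared $L_2$ distance $h^2/2$. At most one of them is at squared distance less than $h^2/8$ from $\hat q^S(1\mid\cdot)$. By Lemma 3, the true one is that close with probability at most $p^{-1/4}$. Otherwise Pinsker's inequality gives $\Delta\ge h^2/4$. The expected regret, averaged over $s$, is therefore at least $(1-2^{-1/4})\log p/(8n)$.

This completes the proof when $J\le3$. From now on, let $J\ge4$.

*Step 2: a construction with two candidates.* Let $G=\min(\lfloor k/2\rfloor,\lfloor J/4\rfloor)$, so that $G\ge k/7$. Put $R=\lfloor J/(2G)\rfloor$ if this number is at least an absolute constant $R_0$ chosen below, and put $R=2$ otherwise. Then $2GR\le J$ and $\log R\ge c\log(eJ/k)$. Set
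$$h^2=\frac{GR\log R}{16n}\le\frac1{32},\qquad\vartheta=\operatorname{artanh}h.$$

Label $2GR$ of the categories by $(u,j,a)$, with $u\le G$, $j\le R$ and $a=\pm1$. Let $X=(u,z)$ be uniform on $\{1,\dots,G\}\times\{-1,1\}^R$. At $(u,z)$, the truth and the candidates give positive probability only to the categories of group $u$. The two candidates, repeated if $p>2$, are
$$f_\sigma\{(u,j,a)\mid u,z\}=\frac{1+a\sigma hz_j}{2R},\qquad\sigma=\pm1.$$

Independently for each group, draw a hidden triple $(j,l,\sigma)$ uniformly, with $j\ne l$. The true probabilities of $(u,j,a)$ and $(u,l,a)$ are
$$\frac{1-a\sigma hz_l}{2R}\qquad\text{and}\qquad\frac{1-a\sigma hz_j}{2R},$$
respectively. The other categories of the group have probability $1/(2R)$. Call $\{(u,j,1),(u,l,1)\}$ the hidden pair. On this pair, both the truth and $f_\sigma$ have log-odds $\sigma\vartheta(z_j-z_l)$.

Let $S_\sigma$ be the union of the hidden pairs with sign $\sigma$, so that $|S_\sigma|\le k$. Conditioning $\hat q$ on the pair, instead of on $S_\sigma$, can only reduce its loss on that group. Counting the regret on an empty set as zero, we obtain
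$$\Delta(\hat q;g_{S_+,+})+\Delta(\hat q;g_{S_-,-})\ge\sum_{u=1}^G\frac1{2GR}\,E_z\,\mathrm{KL}_u(z).\tag{12}$$
Here $\mathrm{KL}_u(z)$ is the divergence from the truth to $\hat q$, both conditioned on the hidden pair of group $u$. We also used that this pair has conditional probability at least $1/(2R)$.

*Step 3: one forecast cannot fit many conflicting triples.* Fix $u$ and put $\theta_j(z)=\log\hat q\{(u,j,1)\mid u,z\}$. Say that a triple $(j,l,\sigma)$ is *fitted* if
$$\Pr_z\{|\theta_j-\theta_l-\sigma\vartheta(z_j-z_l)|\ge\vartheta\}<1/8.$$
The logistic function has slope at least $1/8$ on $[-3\vartheta,3\vartheta]$, and $\vartheta\ge h$. By Pinsker's inequality, if the hidden triple is not fitted, then
$$E_z\,\mathrm{KL}_u\ge h^2/256.\tag{13}$$
The triples $(j,l,+)$ and $(j,l,-)$ cannot both be fitted, because their targets differ by $4\vartheta$ with probability $1/2$.

We claim that, for each $(l,l')$, at most one $j$ has both $(j,l,+)$ and $(j,l',-)$ fitted. Suppose that $j\ne j'$ both do. Then all four approximations hold at some $z$ with $z_j\ne z_{j'}$. Subtracting the two approximations for $j$ gives
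$$|\theta_{l'}-\theta_l-\vartheta(2z_j-z_l-z_{l'})|<2\vartheta,$$
and the same holds for $j'$. Hence $2\vartheta|z_j-z_{j'}|<4\vartheta$, a contradiction.

Let $d_\sigma(j)$ be the number of $l$ for which $(j,l,\sigma)$ is fitted. The claim gives $\sum_jd_+(j)d_-(j)\le R^2$. Let $\hat\sigma_j$ be a sign maximizing $d_\sigma(j)$. The number of fitted triples with $\sigma\ne\hat\sigma_j$ is
$$\sum_j\min\{d_+(j),d_-(j)\}\le\sum_j\{d_+(j)d_-(j)\}^{1/2}\le R^{3/2}.\tag{14}$$

*Step 4: the hidden triple is fitted with probability at most $3/4$.* Condition on the triples of the other groups. Let $P_0$ make the categories of group $u$ equally likely within that group. For one observation, the likelihood ratio is $1+\sigma U_{jl}$, where

- $U_{jl}=-ahz_l$ if $Y=(u,j,a)$,
- $U_{jl}=-ahz_j$ if $Y=(u,l,a)$,
- $U_{jl}=0$ otherwise.

Direct calculation gives
$$E_0U_{jl}=0,\qquad E_0U_{jl}^2=\frac{2h^2}{GR}=\frac{\log R}{8n},\qquad E_0U_{jl}U_{jl'}=0\quad(l\ne l').$$
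The likelihood ratio of the sample thus has second moment at most $R^{1/8}$.

If $R=2$, at most half of the triples are fitted. Lemma 3 bounds the required probability by $2^{-7/16}<3/4$.

Now let $R\ge R_0$. There are $2R(R-1)\ge R^2$ triples. By (14) and Lemma 3, the hidden triple is fitted with $\sigma\ne\hat\sigma_j$ with probability at most $R^{-3/16}$.

It remains to bound $\Pr(\sigma=\hat\sigma_j)$. Fix $j$ and $\sigma$, and average the law of the sample over $l$. By the orthogonality above, this mixture has $\chi^2$-divergence at most $R^{1/8}/(R-1)$ from the law of the sample under $P_0$. Total variation distance is at most half the square root of the $\chi^2$-divergence, so
$$\Pr(\sigma=\hat\sigma_j)\le\frac12+\frac12\left(\frac{R^{1/8}}{R-1}\right)^{1/2}.$$
Choose $R_0$ so that the two bounds sum to at most $3/4$ for all $R\ge R_0$.

By (13), the expectation of (12) is at least
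$$G\cdot\frac1{2GR}\cdot\frac14\cdot\frac{h^2}{256}=\frac{G\log R}{32768\,n}\ge\frac{c\,k\log(eJ/k)}n.$$
Some choice of the hidden triples, and one of the two signs, attains at least half of this value. $\square$

**Proof of Theorem 5.** Put
$$K=\lceil10n/\log n\rceil,\qquad s=\lfloor\log N/\log n\rfloor,\qquad\theta=n^{-3/10},$$
so that $1\le s\le\sqrt n$. Let $X$ be uniform on $\{1,\dots,K\}$. Give each point a fixed label, drawn independently as $1$ with probability $\theta$ and as $2$ otherwise.

The list has one entry for each set $A$ of $s$ points, with $\tau=\mathrm I(x\in A)$ and $f(1\mid x)=1$. It has one further entry, with $\tau=1$ and $f=(\theta,1-\theta,0,\dots,0)$. For large $n$, its length is at most $n^s\le N$.

The number of points missed by the sample has mean $K(1-1/K)^n=n^{9/10+o(1)}$. Its variance is at most its mean, since the indicators are negatively correlated. With probability tending to one, it is therefore $n^{9/10+o(1)}$. Given the sample, the labels of the missed points are independent and have their original distribution. There are two cases. The probability statements in both follow from Chebyshev's inequality and are uniform over estimators.

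Suppose first that $\hat q(1\mid x)\le n^{-1/10}$ at half or more of the missed points. With probability tending to one, $n^{3/5+o(1)}\ge s$ of these points have label $1$. Take $A$ to consist of $s$ of them. The regret against its entry is at least
$$\frac{s\log n}{10K}\ge c\,\frac{\log n\,\log N}{n}.$$

Suppose instead that $\hat q(1\mid x)>n^{-1/10}$ at more than half of the missed points. With probability tending to one, at least half of these have label $2$. At each such point the loss exceeds $n^{-1/10}$, so the loss of $\hat q$ on the whole population is at least $n^{-1/5+o(1)}$. With probability tending to one, the constant forecast has loss $n^{-3/10+o(1)}$. The regret against the last entry is then at least $n^{-1/5+o(1)}$, which exceeds $\log n\log N/n$ for large $n$.

The stated event thus has probability at least $1/2$ on average over the labels. Hence it has probability at least $1/2$ for some fixed labelling. $\square$

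## References

Ando, T., and Li, K.-C. (2017). A weight-relaxed model averaging approach for high-dimensional generalized linear models. *The Annals of Statistics*, 45, 2654–2679.

Birgé, L., and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probability Theory and Related Fields*, 97, 113–150.

Blum, A., and Mansour, Y. (2007). From external to internal regret. *Journal of Machine Learning Research*, 8, 1307–1324.

Chernov, A., Kalnishkan, Y., Zhdanov, F., and Vovk, V. (2010). Supermartingales in prediction with expert advice. *Theoretical Computer Science*, 411, 2647–2669.

Chernov, A., and Vovk, V. (2009). Prediction with expert evaluators' advice. In *Algorithmic Learning Theory*, 8–22.

Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer, New York.

Diks, C., Panchenko, V., and van Dijk, D. (2011). Likelihood-based scoring rules for comparing density forecasts in tails. *Journal of Econometrics*, 163, 215–230.

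Fithian, W., and Hastie, T. (2014). Local case-control sampling: efficient subsampling in imbalanced data sets. *The Annals of Statistics*, 42, 1693–1724.

Freund, Y., Schapire, R. E., Singer, Y., and Warmuth, M. K. (1997). Using and combining predictors that specialize. In *ACM Symposium on Theory of Computing*, 334–343.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica*, 75, 1175–1189.

Li, J., Lv, J., Wan, A. T. K., and Liao, J. (2020). AdaBoost semiparametric model averaging prediction for multiple categories. *Journal of the American Statistical Association*, doi:10.1080/01621459.2020.1790375.

Mansour, Y., Mohri, M., and Rostamizadeh, A. (2008). Domain adaptation with multiple sources. In *Advances in Neural Information Processing Systems*, 21.

Mourtada, J. (2025). Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. arXiv preprint.

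Opschoor, A., van Dijk, D., and van der Wel, M. (2017). Combining density forecasts using focused scoring rules. *Journal of Applied Econometrics*, 32, 1298–1313.

Prentice, R. L., and Pyke, R. (1979). Logistic disease incidence models and case-control studies. *Biometrika*, 66, 403–411.

Qian, J., Rakhlin, A., and Zhivotovskiy, N. (2024). Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621.

*The sample complexity of multi-class omniprediction* (2026). arXiv:2612.32399.

Scott, A. J., and Wild, C. J. (1986). Fitting logistic models under case-control or choice based sampling. *Journal of the Royal Statistical Society, Series B*, 48, 170–182.

Stoltz, G., and Lugosi, G. (2005). Internal regret in on-line portfolio selection. *Machine Learning*, 59, 125–159.

Takabatake, K., and Akaho, S. (2021). Reconsidering dependency networks from an information geometry perspective. arXiv preprint.

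Tosh, C., and Hsu, D. (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning. In *International Conference on Machine Learning*.

van der Hoeven, D., Zhivotovskiy, N., and Cesa-Bianchi, N. (2023). High-probability risk bounds via sequential predictors. arXiv:2308.07588.

Wu, T.-F., Lin, C.-J., and Weng, R. C. (2004). Probability estimates for multi-class classification by pairwise coupling. *Journal of Machine Learning Research*, 5, 975–1005.

Yang, Y. (2000). Mixing strategies for density estimation. *The Annals of Statistics*, 28, 75–87.

Zhang, X., Yu, D., Zou, G., and Liang, H. (2016). Optimal model averaging estimation for generalized linear models and generalized linear mixed-effects models. *Journal of the American Statistical Association*, 111, 1775–1790.

Zhang, Y., Xie, T., and Zhang, X. (2026). Handling covariate shift by model averaging. arXiv:2608.14025.

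Zhu, J., Zou, H., Rosset, S., and Hastie, T. (2009). Multi-class AdaBoost. *Statistics and Its Interface*, 2, 349–360.
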